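\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage[top=2.5cm, bottom=2.2cm, left=2.8cm, right=3cm]{geometry}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\begin{document}
\title{Is a tree enough for the mailing Gilbert problem?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center} Abstract \end{center}
The mailing version of Gilbert's problem can be posed on trees, or on arbitrary networks, where cycles may lower the cost. It is proved that for every exponent $\sigma\in(0,1)$ the two optimal costs agree up to a factor which depends only on $\sigma$. The factor does not depend on the number of terminals, the plan or the dimension, and the tree can be found inside any given network. More generally, every capacitated graph has a random spanning tree in which the congestion of each edge has its $\sigma$-th moment bounded by a constant. The known tree embeddings give a power of the logarithm of the number of vertices. The constant must blow up as $\sigma\rightarrow 1$, and the concave costs for which trees suffice are characterized.

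\section{Introduction}
In branched transport a mass $w$ which travels along a segment of length $l$ costs $w^\sigma l$, where $0<\sigma<1$. Unlike the linear cost of Monge and Kantorovich, this rewards particles for sharing their way. The finite model is due to Gilbert \cite{Gil}, and continuous versions were developed in \cite{Xia, MSM, BCM}. If only the source and target measures are prescribed, then flux can be pushed around any cycle in a direction which does not increase the concave cost. Optimal finite networks may therefore be taken without cycles.

This argument fails for the {\em mailing problem}, where a plan $\pi$ prescribes the destination of every particle. Suppose that each vertex of a unit equilateral triangle mails a unit mass to the next one. The perimeter costs $3$, while the best tree costs $2^\sigma\sqrt3$, which is larger if $\sigma$ is close to $1$.

Wolansky \cite{W} posed the mailing problem on trees and relaxed it to a convex problem on probability measures. The relaxation produces an optimal tree when its minimizer happens to be supported on a tree, and he pointed out that cycles cannot be ruled out. This raises the question of how much can be gained by cycles. If the gain grew with the number of terminals, then no relaxation which admits all networks could approximate the problem on trees uniformly.

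One approach to this question is through probabilistic tree embeddings \cite{AKPW, FRT}, which were applied to concave network design by Awerbuch and Azar \cite{AA}. The relevant version concerns capacities. R\"acke \cite{R} mapped every capacitated graph on $n$ vertices to random decomposition trees with expected congestion $O(\log n)$. For spanning trees the bound $O(\log n\log\log n)$ follows from \cite{AF, AN}, and a logarithmic bound is announced in the recent preprint \cite{H}. By Jensen's inequality, a logarithmic bound shows that cycles save at most a factor $O((\log n)^\sigma)$. The logarithm cannot be removed from these embedding theorems.

Another line of work changes the quantity which is averaged. Abraham, Bartal and Neiman \cite{ABN} obtained constant distortion on average over all pairs of vertices. Moments of order less than one of the stretch were studied in \cite{CMPPX}. These are unbounded, as graphs of large girth show. Moments of order at least one of the congestion were considered in \cite{CEMS}. For a single sink, one tree is nearly optimal for all concave costs \cite{GP}.

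Here we show that for congestion the logarithm disappears entirely below the first moment:
$$ \text{optimal cost on trees}\ \leq\ C_\sigma\times\text{optimal cost on networks} $$
for every plan, in every graph and in every $\R^d$ (Theorems \ref{main} and \ref{mailing}). The network need not even be able to carry the plan: it is enough that each of its cuts is large enough. Theorem \ref{random} is the equivalent statement on random spanning trees. Theorem \ref{costs} shows that $C_\sigma$ is at least of order $1/(1-\sigma)$, already in the plane, and determines all concave costs for which such a constant exists.

The proof builds a tree by a recursive decomposition along shortest paths. Each generation of the decomposition costs a bounded multiple of the energy which reaches it. Either this energy decays geometrically with the generations, or there is a piece of the network whose replacement by a tree halves its energy on cycles. Several devices are borrowed. These are region growing \cite{LR}, the cones of \cite{EEST}, the preserved highways of \cite{AN}, Whitney-type layers as in Lipschitz extension \cite{LN}, and an iteration over weight classes as in \cite{AKPW}. The preference for heavy branches goes back to \cite{ST}, and a related idea is used in \cite{BDRRS} to turn nested partitions into spanning trees. Apart from the minimax theorem, the proofs are self-contained.

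\section{Formulation of the problem on trees and on networks}
Let $A,B\subset\R^d$ be finite sets and let $\pi\geq0$ be a function on $A\times B$, the mass to be sent from $x$ to $y$. A {\em network} is a connected finite union of segments containing $A\cup B$. We view it as a graph whose vertices include $A\cup B$ and all crossing points. The length of an edge $e$ is $|e|$. If the network is a tree $T$, then $o_T(x,y)$ is its path from $x$ to $y$, and
$$ w_\pi(e):=\sum_{x,y:\ e\in o_T(x,y)}\pi(x,y) \ . $$

\begin{problem}[\cite{W}]\label{ptree}
Minimize $\sum_{e\in T}w_\pi(e)^\sigma|e|$ over all trees $T$.
\end{problem}
\begin{problem}\label{pnet}
Minimize $\sum_e c(e)^\sigma|e|$ over all networks and all ways of distributing each mass $\pi(x,y)$ on paths from $x$ to $y$, where $c(e)$ is the total mass which uses $e$.
\end{problem}
For a set $S$ of vertices, let $\partial S$ be the set of edges with exactly one end in $S$. Let $\pi(\partial S)$ be the total mass of the pairs with exactly one point in $S$. Functions on edges are extended additively to sets of edges.
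\begin{problem}\label{pcut}
Minimize $\sum_e c(e)^\sigma|e|$ over all networks and all $c\geq0$ such that $c(\partial S)\geq\pi(\partial S)$ for every $S$.
\end{problem}
Denote the three infima by $G_{tree}(\pi)$, $G_{net}(\pi)$ and $G_{cut}(\pi)$. Each problem relaxes the previous one, so $G_{cut}\leq G_{net}\leq G_{tree}$. The same definitions apply if $\R^d$ is replaced by a finite connected graph with lengths, and networks by its connected subgraphs.

From now on $\Gamma=(V,E)$ is a finite connected graph with lengths $|e|>0$. Parallel edges are allowed, but loops are not. A {\em weight} is a function $c:E\rightarrow[0,\infty)$, and its {\em energy} is
$$ \M^\sigma(c):=\sum_{e\in E}c(e)^\sigma|e| \ . $$
The energy is monotone and subadditive in $c$. We write $c'\succeq c$ if $c'(\partial S)\geq c(\partial S)$ for every $S\subset V$.

Let $T$ be a spanning tree, and let $o_T(f)$ be its path between the ends of an edge $f$. The {\em load} of $c$ on $T$ is the weight
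$$ c_T(e):=\sum_{f\in E:\ e\in o_T(f)}c(f) \ . $$
It vanishes off $T$, and $c_T\succeq c$. For $e\in T$ we have $c_T(e)=c(\partial S_e)\geq c(e)$, where $S_e$ is a component of $T-e$. Our object is to find $T$ with $\M^\sigma(c_T)\leq C_\sigma\M^\sigma(c)$.

Cycles will be removed in increasing order of weight. Write $c=c^b+c^o$, where $c^o$ is the restriction of $c$ to the edges which lie on a cycle of $\supp c$, and $c^b$ is its restriction to the bridges of $\supp c$. We call $c$ {\em $R$-acyclic} if $c^o\geq R$ on $\supp c^o$.

\begin{lemma}\label{glue}
Let $w$ be $R$-acyclic, $w\succeq\min(c^o,R)$ and $\supp w\subset\supp c^o$. Then
$$ \hat c:=c^b+c^o\one_{\{c>R\}}+w $$
is $R$-acyclic, $\hat c\succeq c$ and $\supp\hat c\subset\supp c$.
\end{lemma}
\begin{proof}
The last two claims are clear. Let $0<\hat c(e)<R$. If $e\in\supp c^b$, it lies on no cycle of $\supp\hat c$. Otherwise $0<w(e)<R$, so $e$ is a bridge of $\supp w$, and $\partial S\cap\supp w=\{e\}$ for some $S$. Then $\min(c^o,R)(\partial S)\leq w(e)<R$, so $\partial S$ contains no edge with $c^o>R$. A cycle of $\supp\hat c$ through $e$ would have to cross $\partial S$ again by an edge of $\supp c^b$, which is impossible.
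\end{proof}

\section{Decomposition along shortest paths}\label{decomp}
In this section $\Gamma$ has at least one edge and $c\geq1$ on $E$. All distances refer to auxiliary lengths $\tau(e)>0$. The {\em volume} of an edge is $v(e):=c(e)\tau(e)\geq\tau(e)$. Fix an integer $L\geq8$ and set
$$ \kappa=1-\frac1L \ ,\qquad \theta=1-\frac2L \ ,\qquad \delta=\frac1{9L} \ ,\qquad g=225L^2 \ . $$
For a weight $\varphi$ let $\|\varphi\|:=\sum_e\tau(e)\varphi(e)^\theta$. This quantity is subadditive as well.

For $X\subset V$ let $E(X)$ be the set of edges with both ends in $X$, let $v(X):=v(E(X))$, and let $d_X$ be the distance in the graph $(X,E(X))$. A {\em cell} is a nonempty set $X$ for which this graph is connected, together with the following data.
\begin{itemize}
\item A shortest path $P_X$ of $(X,E(X))$, possibly a single vertex, called the {\em highway}. The {\em height} of a vertex is $h_X(x):=d_X(x,P_X)$. The height $h_X(e)$ of an edge is the smaller of the heights of its ends.
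\item A finite list $\cS_X$ of {\em sources} $(u,m)$, with location $u\in X$ and mass $m\geq1$.
\item A scale $r_X>0$, a number $\bar v_X\geq v(X)$ and a nondecreasing function $\omega_X:[0,\max h_X]\rightarrow(0,1]$ such that
\be\label{growth} \int_0^{\max h_X}\omega_X\leq 6r_X \ ,\qquad \sum_{e\in E(X)}\tau(e)\,\omega_X(h_X(e))^{-L}\leq2\bar v_X \ . \ee
\end{itemize}
The sources represent traffic which enters $X$ from outside. Condition (\ref{growth}) allows heights much larger than $r_X$, provided that the lower part of the cell has very little length. This is the device which avoids a dependence on $|V|$. The {\em charge} of the cell is
$$ a(X):=\bar v_X+r_X\sum_{(u,m)\in\cS_X}m^\kappa \ . $$

We now partition the vertices of $X$ off $P_X$ into smaller cells, the {\em children} of $X$. We drop the index $X$ from $P,h,r,\omega$ and set $\lambda(x):=\min(h(x),r)$.

\medskip\noindent{\em Layers.}
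Let $\psi(y)=\ln y+y/r$ for $y>0$. Given $\xi\in[0,1)$, put $\rho_i=\psi^{-1}(\delta(i+\xi))$ and $r_i=\rho_{i+1}-\rho_i$ for $i\in\mathbb{Z}$. Layer $i$ is the set $\{x\in X:\rho_i\leq h(x)<\rho_{i+1}\}$. Since $\psi$ is increasing and concave, $r_i$ is nondecreasing in $i$. We have $r_i\leq\delta r$, $\rho_{i+1}\leq e^\delta\rho_i$, and $\delta\leq r_i\psi'(\rho_i)\leq2r_i/\min(\rho_i,r)$. Hence
\be\label{width} \frac{\delta}{3}\lambda(x)\leq r_i\leq2\delta\lambda(x)\quad\text{and}\quad\rho_{i+1}\leq2h(x)\qquad\text{for $x$ in layer $i$.} \ee

Regard $P$ as one more layer, below all others. Let $f=xy$ be an edge of $E(X)$ with $h(x)\leq h(y)$, so that $\lambda(x)+\lambda(y)\leq2\lambda(x)+\tau(f)$. If $h(x)>0$ and $\xi$ is uniformly distributed, then $x$ and $y$ lie in different layers with probability at most $2\tau(f)/(\delta\lambda(x))$. If $h(x)=0$ then $\lambda(x)=0$. We can therefore fix $\xi$ such that
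\be\label{across} \sum_{f=xy\ \text{joins two layers}}c(f)\big(\lambda(x)+\lambda(y)\big)\leq\frac5\delta\,v(X) \ . \ee

\medskip\noindent{\em Cones.}
For each $x\in X$ off $P$ fix the first edge $xx^-$ of a shortest path to $P$. Thus $h(x^-)=h(x)-\tau(xx^-)$.

The layers above $P$ are treated from the highest to the lowest. Each child will emit one {\em transit source}, located in a lower layer. So all transit sources in layer $i$ are known when we reach it. Let $U$ be the set of vertices of this layer which are not yet assigned to a child. We maintain the property
\be\label{closed} \text{if $x\in U$ and $x^-$ is in layer $i$, then $x^-\in U$.} \ee

As long as $U\neq\emptyset$, select a transit source of largest mass among those located in $U$, and let $u$ be its location. If there is none, let $u$ be any vertex of $U$. Follow the path $u,u^-,(u^-)^-,\ldots$ up to its last vertex $z$ in layer $i$. This path lies in $U$ and has length $h(u)-h(z)<r_i$. It is a shortest path, because $h$ is $1$-Lipschitz. It will be the highway $P_Z$ of the next child $Z$, and $zz^-$ will be the {\em exit} of $Z$. Define
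$$ q(x):=d_U(z,x)+h(z)-h(x)\in[0,\infty] \ ,\qquad D(s):=\{x\in U:q(x)\leq s\} \ . $$
The function $q$ vanishes on $P_Z$ and is nondecreasing along shortest paths of $U$ which start at $z$. So for $s\geq0$ the set $D(s)$ is connected, contains $P_Z$, and has the same distances from $z$ as $U$. Also $q(x)\leq q(x^-)$ when $x,x^-\in U$. Hence the removal of $D(s)$ from $U$ preserves (\ref{closed}).

Let $\Phi(s)$ be the volume of the edges of $E(U)$ with at least one end in $D(s)$. Let $b(s)$ be the $c$-weight of those with exactly one end in $D(s)$. Where it is finite, $q$ changes by at most $2\tau(e)$ along an edge $e$, so $\int_0^sb\leq2\Phi(s)$. Let $j\geq0$ be the least integer such that
$$ \Phi((j+1)r_i)\leq2^{L+1}\Phi(jr_i) \ . $$
It exists because $\Phi$ is eventually constant. We claim that some $s\in[jr_i,(j+1)r_i]$ satisfies
\be\label{lateral} r_i\,b(s)\leq4L\,\Phi(s) \ . \ee
If $\Phi(jr_i)=0$, take $s=jr_i$. Otherwise let $\Psi(s)=\Phi(jr_i)+\frac12\int_{jr_i}^sb\leq2\Phi(s)$. If (\ref{lateral}) failed on the whole interval, then $\Psi'\geq L\Psi/r_i$ there. This would give $e^L\Phi(jr_i)\leq2^{L+2}\Phi(jr_i)$, which is false for $L\geq8$.

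With this $s$ put $Z=D(s)$, $r_Z=r_i$, $\bar v_Z=\Phi(s)$, and remove $Z$ from $U$. No edge is counted in $\Phi(s)$ for two children, so
\be\label{volumes} \sum_Zv(Z)\leq\sum_Z\bar v_Z\leq v(X) \ . \ee

Let us verify (\ref{growth}) for $Z$. On $Z$ we have $|d_Z(z,\cdot)-q|\leq r_i$, and $P_Z$ has length less than $r_i$. Hence
$$ q-2r_i\leq h_Z\leq q+r_i\leq(j+2)r_i \ . $$
Set $\omega_Z(y)=1$ for $y\geq(j-3)r_i$. For $n\geq1$ set $\omega_Z(y)=2^{-n}$ if $(j-n-3)r_i\leq y<(j-n-2)r_i$. Then $\int\omega_Z\leq5r_i+r_i$. An edge of $E(Z)$ with $\omega_Z(h_Z(e))=2^{-n}$, $n\geq1$, has an end in $D((j-n)r_i)$. By the minimality of $j$, these edges have total length at most $2^{-n(L+1)}\bar v_Z$. The sum in (\ref{growth}) is thus at most $\bar v_Z(1+\sum_{n\geq1}2^{-n})=2\bar v_Z$.

\medskip\noindent{\em Sources.}
The {\em primary} sources of $Z$ are the members of $\cS_X$ located in $Z$, together with one source $(x,c(f))$ for each edge $f\in E(X)$ with exactly one end $x$ in $Z$. Let $M_Z$ be the total mass of the primary and transit sources located in $Z$. The exit contributes to it, so $M_Z\geq1$. The transit source emitted by $Z$ is $(z^-,M_Z)$.

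The list $\cS_Z$ consists of all primary and transit sources located in $Z$, {\em except the selected transit source, and with all masses doubled}. This completes the definition of the children.

\begin{lemma}\label{charge}
$\ \sum_Za(Z)\leq\frac12a(X)+g\,v(X)$, where the sum is over the children of $X$.
\end{lemma}
\begin{proof}
Let $\Pi:=\sum m^\kappa\lambda(u)$, summed over the primary sources $(u,m)$ of all children. Recall that $c^\kappa\leq c$. Edges between different layers are controlled by (\ref{across}). An edge between two children of the same layer is counted in $b(s)$ for the earlier one. By (\ref{width}), (\ref{lateral}) and (\ref{volumes}) these edges contribute at most $24Lv(X)/\delta$. Therefore
\be\label{Pi} \Pi\leq r\sum_{\cS_X}m^\kappa+g\,v(X) \ . \ee

Let $m_0\geq m_1\geq\ldots$ be the masses of the transit sources located in a child $Z$. If there are any, the selected one has mass $m_0$. By concavity,
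$$ \Big(\sum_{n\geq0}m_n\Big)^\kappa\leq m_0^\kappa+\kappa m_0^{\kappa-1}\sum_{n\geq1}m_n\leq m_0^\kappa+\kappa\sum_{n\geq1}m_n^\kappa \ . $$
Let $p_Z$ be the sum of $m^\kappa$ over the primary sources of $Z$. Since $M_Z^\kappa\leq p_Z+(\sum m_n)^\kappa$, we get
$$ \frac1L\sum_{n\geq1}m_n^\kappa\leq p_Z+\sum_{n\geq0}m_n^\kappa-M_Z^\kappa \ . $$
Multiply by $r_Z$ and sum over $Z$. Each transit source in $Z$ has mass $M_{Z'}$ for a child $Z'$ of a higher layer, so $r_{Z'}\geq r_Z$, and each $Z'$ occurs at most once. The last two terms therefore have a nonpositive sum. Taking the doubling and (\ref{width}) into account,
$$ \sum_Zr_Z\sum_{\cS_Z}m^\kappa\leq2(L+1)\sum_Zr_Zp_Z\leq4(L+1)\delta\,\Pi\leq\frac12\Pi \ . $$
Now use (\ref{volumes}) and (\ref{Pi}).
\end{proof}

Children have fewer vertices than their parent, so the construction can be repeated until it stops. Define recursively $T_X$ as the union of $P_X$, the trees $T_Z$ of the children and their exits. Each exit leads to a lower layer, so $T_X$ is a spanning tree of $X$.

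Send the mass of each source along $T_X$ until it first meets $P_X$. Let $\varphi_X(e)$ be the total mass which uses $e$ when this is done for $\cS_X$. Let $\varphi_X^+(e)$ be the same quantity for the primary sources of all children. Then $\varphi_X\leq\varphi_X^+$. By induction over the layers, $\varphi_X^+$ equals $M_Z$ on the exit of $Z$. Let $Q_Z$ be the path formed by $P_Z$ and the exit. The selected source lies on $P_Z$, so
\be\label{half} \varphi_X^+\leq M_Z\ \text{ on }Q_Z \ ,\qquad \varphi_X^+=\tfrac12\varphi_Z\ \text{ on }T_Z\setminus P_Z \ . \ee

\begin{lemma}\label{flow}
$\ \|\varphi_X\|\leq\|\varphi_X^+\|\leq20\,a(X)+60\,g\,v(X)$.
\end{lemma}
\begin{proof}
For $M\geq1$ and $0<\omega\leq1$ we have $M^\theta\leq\omega^{-L}+\omega M^\kappa$, as is seen by comparing $M$ with $\omega^{-L}$. The paths $Q_Z$ have no common edges, so by (\ref{growth})
$$ \sum_Z\tau(Q_Z)M_Z^\theta\leq2\bar v_X+\sum_ZM_Z^\kappa\sum_{e\in Q_Z}\tau(e)\omega(h(e)) \ . $$
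Here $M_Z^\kappa$ is at most the sum of $m^\kappa$ over the primary sources whose route meets $Z$.

Fix a primary source $(u,m)$. Its route meets children $Z_1,Z_2,\ldots$ in strictly decreasing layers. Along $Q_{Z_n}$ the height decreases at unit rate, from the layer of $Z_n$ to the layer of $Z_{n+1}$, or to $0$ for the last child. So the height ranges of $Q_{Z_n}$ and $Q_{Z_{n'}}$ are disjoint if $|n-n'|\geq2$. By (\ref{width}) all of them lie in $[0,2h(u)]$. Since $\omega$ is nondecreasing and at most $1$,
$$ \sum_n\sum_{e\in Q_{Z_n}}\tau(e)\omega(h(e))\leq2\min(2h(u),6r)\leq12\lambda(u) \ . $$
Thus $\sum_Z\tau(Q_Z)M_Z^\theta\leq2\bar v_X+12\Pi$. From (\ref{Pi}), (\ref{half}) and $2^{-\theta}\leq3/5$ we obtain
$$ \|\varphi_X^+\|\leq12\big(a(X)+gv(X)\big)+\frac35\sum_Z\|\varphi_Z\| \ . $$
By induction on $|X|$, Lemma \ref{charge} and (\ref{volumes}), the last sum is at most $10a(X)+80gv(X)$. The claim follows.
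\end{proof}

Let $F_X$ be the set of edges of $E(X)$ which belong to $E(Z)$ for no child $Z$. Their load on $T_X$ is
$$ \ell_X(e):=\sum_{f\in F_X:\ e\in o_{T_X}(f)}c(f) \ . $$

\begin{lemma}\label{load}
$\ \|\ell_X\|\leq40\,a(X)+121\,g\,v(X)$.
\end{lemma}
\begin{proof}
For $f\in F_X$, the edges of $o_{T_X}(f)$ off $P$ lie on the routes from the ends of $f$ to $P$. Hence $\ell_X\leq\varphi_X^+$ off $P$.

Let $\phi$ be the distance in $X$ from one end of $P$. Let $I_e$ be the closed interval between the values of $\phi$ at the ends of $e$. It has length at most $\tau(e)$. Since $P$ is a shortest path, the intervals of its edges have length exactly $\tau(e)$ and disjoint interiors.

Suppose $e_0\in P\cap o_{T_X}(f)$. The edge $f$ and the edges of $o_{T_X}(f)\setminus P$ form a walk between the two ends of $P\cap o_{T_X}(f)$, so their intervals cover $I_{e_0}$. Therefore, for $y\in I_{e_0}$,
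$$ \ell_X(e_0)\leq\sum_{f\in F_X}c(f)\one_{I_f}(y)+\sum_{e\notin P}\ell_X(e)\one_{I_e}(y) \ . $$
Raise this to the power $\theta$, use subadditivity and integrate in $y$. We get $\|\ell_X\one_P\|\leq v(X)+\|\varphi_X^+\|$. So $\|\ell_X\|\leq v(X)+2\|\varphi_X^+\|$, and Lemma \ref{flow} applies.
\end{proof}

We start the construction from the cell $V$. Its highway is a single vertex, it has no sources, $r_V$ is the diameter, $\omega_V=1$ and $\bar v_V=v(V)$. Thus $a(V)=v(V)$. From now on a cell means $V$ or one of its descendants. Every cell $X$ satisfies
\be\label{boundary} \text{each vertex of $X$ which meets an edge of $\partial X$ carries a source of $\cS_X$.} \ee
Indeed, this is void for $V$. If it holds for $X$, then each such vertex of a child carries a primary source, and all primary sources are kept.

\section{Elimination of cycles}
In this section $C$ denotes absolute constants. We first work with weights of bounded ratio, and with an exponent $\beta$ which will be larger than $\sigma$. Fix $0<\eta\leq1/4$ and set
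\be\label{param} \beta=1-\eta \ ,\qquad L=\lceil C_1\eta^{-2}\ln(1/\eta)\rceil \ ,\qquad K=2^L \ , \ee
where $C_1$ is a large absolute constant. In particular $L\geq4/\eta\geq 16$ and $K^\eta\geq8$.

\begin{lemma}\label{reduction}
Let $\Gamma$ be connected with at least one edge, and let $1\leq c\leq K$. There exist a set $Y\subset V$ with $v:=\M^\beta(c\one_{E(Y)})>0$ and a spanning tree $T_Y$ of $Y$ with the following property. Let $c'$ be obtained from $c$ by replacing $c\one_{E(Y)}$ by its load on $T_Y$. Then
$$ \M^\beta(c'\one_{E(Y)})\leq\frac{K^\eta}{16}\,v \ ,\qquad \M^\beta((c')^o\one_{E(Y)})\leq\frac12\,v \ . $$
\end{lemma}
\begin{proof}
Apply Section \ref{decomp} with $\tau(e)=|e|c(e)^{\beta-1}$. Then the volume $v(e)=|e|c(e)^\beta$ is the energy of $e$. Let $\gamma:=1-\beta/\theta\geq\eta/2$. Since $c^{1-\theta}\leq K^{2/L}=4$, H\"older's inequality gives, for any weight $\varphi$ and any set $N$ of edges,
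\be\label{holder} \M^\beta(\varphi\one_N)=\sum_{e\in N}v(e)\Big(\frac{\varphi(e)}{c(e)}\Big)^\beta\leq v(N)^\gamma\,\big(4\|\varphi\|\big)^{1-\gamma} \ . \ee

\medskip\noindent{\em Choice of $Y$.}
For a cell $X$ let $v_n(X)$ and $a_n(X)$ be the total volume and the total charge of its descendants of generation $n$. Generation $0$ is $X$ itself. The sequence $v_n$ is nonincreasing, and Lemma \ref{charge} gives
\be\label{recur} a_{n+1}\leq\tfrac12a_n+gv_n \ . \ee
Let $k=4L$, and let $t\geq1$ be a parameter. Call $X$ {\em balanced} if $v(X)>0$ and $a(X)\leq4gv(X)$. Call it {\em dense} if it is balanced and $v(X)-v_k(X)\leq v(X)/t$.

Let $Y$ be a dense cell with no dense proper descendant. If there is no dense cell, let $Y=V$. In both cases $Y$ is balanced. Write $v,v_n,a_n$ for $v(Y),v_n(Y),a_n(Y)$, and let $\Sigma=\sum_nv_n$. By (\ref{recur}),
\be\label{an} a_n\leq4gv\ \text{ for all }n \ ,\qquad \sum_na_n\leq8gv+2g\Sigma \ . \ee

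\medskip\noindent{\em The total load.}
A balanced proper descendant $X$ of $Y$ satisfies $v(X)\leq t(v(X)-v_k(X))$. The sum of the nonnegative terms $v(X)-v_k(X)$ over $Y$ and all its descendants telescopes to $v_0+\ldots+v_{k-1}\leq kv$. A descendant which is not balanced satisfies $v(X)\leq a(X)/(4g)$. Hence
$$ \Sigma\leq v+tkv+2v+\tfrac12\Sigma \ , $$
so $\Sigma\leq4tkv$. The sets $F_X$ of $Y$ and its descendants partition $E(Y)$, and $T_X\subset T_Y$. So $c'=\sum_X\ell_X$ on $E(Y)$. Let $\ell^{top}$ be the part of this sum over the generations less than $k$. By Lemma \ref{load} and (\ref{an}),
\be\label{total} \|c'\one_{E(Y)}\|\leq CL^3t\,v \ ,\qquad \|\ell^{top}\|\leq CL^3\,v \ . \ee

\medskip\noindent{\em The load on cycles.}
Let $N$ be the set of edges of $T_Y$ which lie on a cycle of $\supp c'$. If $Y=V$ then $N=\emptyset$, so suppose that $Y$ is dense. Let $N'$ consist of the edges of $N$ which lie inside a descendant of generation $k$. On $N\setminus N'$ we have $c'=\ell^{top}$, and
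$$ v(N\setminus N')\leq v-v_k\leq v/t \ . $$

A cycle of $\supp c'$ cannot stay in $Y$. So each $e\in N'$ lies on the path of $T_Y$ between two vertices which meet $\partial Y$. As $e\notin P_Y$, (\ref{boundary}) gives $\varphi_Y(e)\geq1$. Let $Z$ be the descendant of generation $k-1$ which contains $e$. The edge $e$ is on none of the highways from $P_Y$ down to $P_Z$. Applying (\ref{half}) $k-1$ times, we get $\varphi_Z(e)\geq2^{k-1}$, so $\varphi_Z(e)^\theta\geq K^2$. By Lemma \ref{flow} and (\ref{an}),
$$ v(N')\leq K\tau(N')\leq K^{-1}(20a_{k-1}+60gv_{k-1})\leq140\,gv/K \ . $$

Insert these bounds and (\ref{total}) in (\ref{holder}). In all cases we obtain, with an absolute constant $C_0\geq1$ which does not depend on $C_1$ or $t$,
$$ \M^\beta(c'\one_{E(Y)})\leq C_0L^3t\,v \ ,\qquad \M^\beta(c'\one_N)\leq C_0L^3\big(t^{-\eta/2}+tK^{-\eta/2}\big)v \ . $$
Choose $t=(4C_0L^3)^{2/\eta}$. The logarithm of $16C_0L^3t$ is at most $C\eta^{-1}(\ln C_1+\ln(1/\eta))$. The logarithm of $K^{\eta/2}$ is at least $\frac13C_1\eta^{-1}\ln(1/\eta)$. So $16C_0L^3t\leq K^{\eta/2}$ if $C_1$ is large enough, and both claims follow.
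\end{proof}

\begin{proposition}\label{level}
Let $c$ take values in $\{0\}\cup[1,K]$. There exists a $K$-acyclic weight $w\succeq c$, with values in $\{0\}\cup[1,\infty)$ and $\supp w\subset\supp c$, such that
$$ \M^\beta(w)\leq\frac{K^\eta}8\M^\beta(c) \ . $$
\end{proposition}
\begin{proof}
We use induction on the size of $\supp c$. If $c=0$ take $w=0$. Otherwise apply Lemma \ref{reduction} to a connected component of $\supp c$, and leave $c$ unchanged elsewhere. We obtain $c'\succeq c$. Let $\tilde c=\min((c')^o,K)$, and let $v^b$ be the $\beta$-energy of $(c')^b$ outside $E(Y)$. Then
$$ \M^\beta(\tilde c)\leq\M^\beta(c)-v^b-\tfrac12v \ . $$
The support of $\tilde c$ is contained in that of $c$, and $\tilde c\geq c$ on it. Since the energy has dropped, the inclusion is strict. Let $\tilde w$ be given by the induction hypothesis for $\tilde c$, and put
$$ w=(c')^b+(c')^o\one_{\{c'>K\}}+\tilde w \ . $$
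By Lemma \ref{glue}, $w$ is $K$-acyclic and $w\succeq c'\succeq c$. Its support and its values are as required. Outside $E(Y)$ we have $c'\leq K$, so
$$ \M^\beta(w)\leq v^b+\frac{K^\eta}{16}v+\frac{K^\eta}8\Big(\M^\beta(c)-v^b-\frac v2\Big)\leq\frac{K^\eta}8\M^\beta(c) \ . $$
\end{proof}

The proposition raises the smallest weight on cycles by a factor $K$. In passing from the exponent $\beta$ to $\beta-\eta$ this gains a factor $K^\eta$, which is more than the proposition loses. We may therefore iterate.

\begin{tcolorbox}
\begin{theorem}\label{main}
For every $\sigma\in(0,1)$ there is a constant $C_\sigma\leq\big(\frac2{1-\sigma}\big)^{C/(1-\sigma)}$ with the following property. Every finite connected graph, with any lengths and any weight $c$, has a spanning tree $T$ such that $\supp c_T\subset\supp c$ and
$$ \sum_{e\in T}c_T(e)^\sigma|e|\leq C_\sigma\sum_{e\in E}c(e)^\sigma|e| \ . $$
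\end{theorem}
\end{tcolorbox}
\begin{proof}
Assume first that $\sigma\geq1/2$. Take $\eta=(1-\sigma)/2$ in (\ref{param}), so $\beta=\sigma+\eta$. By scaling we may assume that $c\geq1$ on its support. Then $c_0:=c$ is $1$-acyclic.

Suppose that $c_j$ is $K^j$-acyclic. The weight $\tilde c_j=\min(c_j^o,K^{j+1})$ takes values in $\{0\}\cup[K^j,K^{j+1}]$. Proposition \ref{level}, rescaled by $K^j$, gives a $K^{j+1}$-acyclic weight $w_j\succeq\tilde c_j$, supported in $\supp\tilde c_j$ and at least $K^j$ on its own support. Put
$$ c_{j+1}=c_j^b+c_j^o\one_{\{c_j>K^{j+1}\}}+w_j \ . $$
By Lemma \ref{glue}, $c_{j+1}$ is $K^{j+1}$-acyclic, $c_{j+1}\succeq c_j$ and $\supp c_{j+1}\subset\supp c_j$. Moreover $c_j\leq c+u_j$, where $u_j=\sum_{i<j}w_i$.

On $\supp\tilde c_j$ we have $c+u_j\geq K^j$, so at each such edge either $c\geq K^j/2$ or $c\leq u_j$. Hence
$$ \tilde c_j\leq2u_j+\min(c,K^{j+1})\one_{\{2c\geq K^j\}} \ . $$
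Let $\mu_j:=K^{-j\eta}\M^\beta(w_j)\geq\M^\sigma(w_j)$. The energy bound in Proposition \ref{level} yields
$$ \mu_j\leq\frac{K^\eta}4\sum_{i<j}K^{-(j-i)\eta}\mu_i+\frac{K^{2\eta}}8\sum_{e:\ 2c(e)\geq K^j}|e|\min(c(e),K^{j+1})^\sigma \ . $$
Sum over $j\leq J$. In the first term each $\mu_i$ has total coefficient at most $1/2$. In the second term fix $e$. The indices with $K^{j+1}\leq c(e)$ give a geometric series whose sum is at most $2c(e)^\sigma$. There are at most two other indices, and each gives $c(e)^\sigma$. It follows that for every $J$
\be\label{summable} \sum_{j\leq J}\M^\sigma(w_j)\leq\sum_{j\leq J}\mu_j\leq K^{2\eta}\M^\sigma(c) \ . \ee

If $w_j\neq0$ then $\M^\sigma(w_j)\geq K^{j\sigma}\min_e|e|$. So $w_J=0$ for some $J$. Then $\tilde c_J=0$, which means that $\supp c_J$ is a forest. Extend it to a spanning tree $T$. For $e\in T$,
$$ c_T(e)=c(\partial S_e)\leq c_J(\partial S_e)=c_J(e) \ . $$
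Thus $\supp c_T\subset\supp c$, and by (\ref{summable}) $\M^\sigma(c_T)\leq(1+K^{2\eta})\M^\sigma(c)$. By (\ref{param}) this constant has the stated form.

If $\sigma<1/2$, apply the case $1/2$ with the lengths $|e|c(e)^{\sigma-1/2}$ on $\supp c$. There $c_T/c$ takes values in $\{0\}\cup[1,\infty)$, so $(c_T/c)^\sigma\leq(c_T/c)^{1/2}$. We may thus take $C_\sigma=C_{1/2}$.
\end{proof}

\begin{tcolorbox}
\begin{theorem}\label{mailing}
For every $\sigma\in(0,1)$ and every finite plan $\pi$, in any $\R^d$ or in any graph,
$$ G_{cut}(\pi)\leq G_{net}(\pi)\leq G_{tree}(\pi)\leq C_\sigma\,G_{cut}(\pi) \ . $$
\end{theorem}
\end{tcolorbox}
\begin{proof}
Take a network and a weight $c$ admissible in Problem \ref{pcut}. Let $T$ be the spanning tree of this network given by Theorem \ref{main}. Then $w_\pi(e)=\pi(\partial S_e)\leq c(\partial S_e)=c_T(e)$ for every $e\in T$.
\end{proof}

\begin{remark}
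The tree is a subset of the given network, so it is embedded even if $d=2$.
\end{remark}
\begin{remark}
The bound $G_{net}\leq C_\sigma G_{cut}$ is an approximate max-flow min-cut theorem for many commodities, with a constant independent of their number. For $\sigma=1$ the corresponding ratio is of order $\log n$ on expander graphs \cite{LR}.
\end{remark}

\section{Random trees and general concave costs}
The dependence of the tree on the lengths can be removed by randomization. The minimax argument is that of \cite{R, AF}.

\begin{theorem}\label{random}
Let $\sigma\in(0,1)$. Every finite connected graph with capacities $c>0$ has a random spanning tree $T$ such that
$$ \mathbb{E}\left[\big(c_T(e)/c(e)\big)^\sigma\right]\leq C_\sigma\qquad\text{for every edge }e \ . $$
For each $t\geq16$ there is a random spanning tree such that, for every edge $e$,
$$ \mathbb{P}\big(c_T(e)\geq t\,c(e)\big)\leq t^{-1}\exp\big(C\sqrt{\ln t\,\ln\ln t}\big) \ . $$
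\end{theorem}
\begin{proof}
Let $y$ be a positive probability vector on $E$. Theorem \ref{main} with $|e|=y(e)c(e)^{-\sigma}$ gives
$$ \min_T\sum_ey(e)\big(c_T(e)/c(e)\big)^\sigma\leq C_\sigma \ . $$
By continuity this holds for all probability vectors. The first claim follows from the minimax theorem for finite games. For the second, use Markov's inequality with $1-\sigma=\sqrt{\ln\ln t/\ln t}$.
\end{proof}

Now replace $w^\sigma$ in Problems \ref{ptree} and \ref{pnet} by $\zeta(w)$, where $\zeta$ is concave on $[0,\infty)$, $\zeta(0)=0$ and $\zeta>0$ elsewhere. Such a function is nondecreasing, and $\zeta(w)/w$ is nonincreasing.

\begin{theorem}\label{costs}
The following are equivalent.
\begin{itemize}
\item[(a)] There is $b>1$ such that $\zeta(bw)\leq\frac b2\zeta(w)$ for all $w>0$.
\item[(b)] The ratio $G_{tree}/G_{net}$ is bounded over all plans, in all graphs and all $\R^d$.
\item[(c)] This ratio is bounded over all plans in $\R^2$.
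\end{itemize}
For $\zeta(w)=w^\sigma$ the supremum of the ratio in $\R^2$ is at least $c_*/(1-\sigma)$, where $c_*>0$ is an absolute constant.
\end{theorem}
\begin{proof}
Assume (a). Since $\zeta(w)/w$ is nonincreasing, we may take $b\geq4$. Put $\sigma=1-1/\log_2b$. If $b^n\leq y<b^{n+1}$ with $n\geq0$, then
$$ \zeta(yw)\leq2^{-n}y\,\zeta(w)\leq2y^\sigma\zeta(w) \ . $$
Given a network with flux $c$, apply Theorem \ref{main} with the lengths $|e|\zeta(c(e))c(e)^{-\sigma}$ on $\supp c$. We get $\sum|e|\zeta(c_T(e))\leq2C_\sigma\sum|e|\zeta(c(e))$. Since $w_\pi\leq c_T$, (b) follows. Clearly (b) implies (c).

For the remaining claims we use the grid example of \cite{AKPW}, with a proof which allows additional branch points. Let $n\geq4$ be even. Let $A$ and $B$ be the points of $\{0,\ldots,n\}^2$ with even and odd sum of coordinates. Put $\pi=w$ on each of the $m=2n(n+1)\leq3n^2$ pairs at distance one, and $\pi=0$ elsewhere. The grid itself shows that $G_{net}\leq m\zeta(w)$.

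Let $T$ be any tree containing $A\cup B$, and consider a lattice square of side $R$. We claim that some pair of neighbors on its boundary is joined in $T$ by a path of length at least $R$. Suppose not. The union of these paths along one side is a subtree, all of whose points are at distance less than $R/2$ from that side. The subtrees of opposite sides are then disjoint. But the top and the bottom subtree each meet both the left and the right one. So both contain the unique path of $T$ between the left and the right subtree, a contradiction.

For $1\leq R\leq n/2$ there are at least $n^2/4$ such squares, and each pair lies on the boundary of at most $2R$ of them. So at least $n^2/(8R)$ pairs have a path of length at least $R$. Summing over $R$,
$$ \sum_{e\in T}|e|\,w_\pi(e)\geq w\,\frac{n^2}8\ln\frac n2 \ . $$
Since $w_\pi\leq mw$, concavity gives $\zeta(w_\pi)\geq w_\pi\zeta(mw)/(mw)$. Therefore
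\be\label{lower} \frac{G_{tree}}{G_{net}}\geq\frac{\ln(n/2)}{24}\cdot\frac{\zeta(mw)}{m\zeta(w)} \ . \ee
If (a) fails, then for each $n$ some $w$ makes the last factor larger than $1/2$, and (c) fails. If $\zeta(w)=w^\sigma$, take $n=2\lceil e^{1/(1-\sigma)}\rceil$. Then $\ln(n/2)\geq1/(1-\sigma)$, and the last factor in (\ref{lower}) is $m^{\sigma-1}\geq1/(48e^2)$.
\end{proof}

\begin{remark}
The rate at which the best constant $C_\sigma$ blows up is not determined here. It lies between $c_*/(1-\sigma)$ and the bound of Theorem \ref{main}. An upper bound $O(1/(1-\sigma))$ would contain the optimal logarithmic bound on the average stretch of spanning trees of unweighted graphs, by taking $1-\sigma=1/\ln|E|$.
\end{remark}

\section{Implementation}
The proof of Theorem \ref{main} is a deterministic procedure. For $j=0,1,\ldots$ one sets the bridges aside, truncates the remaining weights at $K^{j+1}$, and applies Lemma \ref{reduction} at most $|E|$ times. By (\ref{summable}) the number of rounds is $O\big(1+\ln(\M^\sigma(c)/\min_e|e|)\big)$, when $\sigma\geq1/2$ and the smallest positive weight is $1$.

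Each application builds at most $|V|$ cells, because their highways are disjoint. For a cell $X$ the shift $\xi$ produces at most $|X|+1$ different partitions into layers. Each cone needs one shortest path computation and a comparison of at most $|X|$ sets $D(s)$. Its index $j$ is at most $|E|$, because $\Phi$ takes at most $|E|+1$ values. So each round needs polynomially many operations on real numbers, where powers, $\psi$ and $\psi^{-1}$ count as single operations. Any method which approximates Problem \ref{pnet} within a factor $\alpha$ thus yields one which approximates Problem \ref{ptree} within $C_\sigma\alpha$.

\begin{thebibliography}{99}
\bibitem{ABN} I. Abraham, Y. Bartal and O. Neiman, Embedding metrics into ultrametrics and graphs into spanning trees with constant average distortion, SIAM J. Comput. 44 (2015).
\bibitem{AN} I. Abraham and O. Neiman, Using petal-decompositions to build a low stretch spanning tree, SIAM J. Comput. 48 (2019).
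\bibitem{AKPW} N. Alon, R. M. Karp, D. Peleg and D. West, A graph-theoretic game and its application to the $k$-server problem, SIAM J. Comput. 24 (1995).
\bibitem{AF} R. Andersen and U. Feige, Interchanging distance and capacity in probabilistic mappings, arXiv:0907.3631.
\bibitem{AA} B. Awerbuch and Y. Azar, Buy-at-bulk network design, Proc. FOCS (1997).
\bibitem{BCM} M. Bernot, V. Caselles and J.-M. Morel, {\em Optimal Transportation Networks}, Lecture Notes in Math. 1955, Springer (2009).
\bibitem{BDRRS} C. Busch, C. Dutta, J. Radhakrishnan, R. Rajaraman and S. Srinivasagopalan, Split and join: strong partitions and universal Steiner trees for graphs, Proc. FOCS (2012).
\bibitem{CEMS} A. Castej\'on Lafuente, E. Est\'evez, C. Meni\~no Cot\'on and M. C. Somoza, Minimal $L^p$-congestion spanning trees on weighted graphs, arXiv:2505.05969.
\bibitem{CMPPX} M. B. Cohen, G. L. Miller, J. W. Pachocki, R. Peng and S. C. Xu, Stretching stretch, arXiv:1401.2454.
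\bibitem{EEST} M. Elkin, Y. Emek, D. A. Spielman and S.-H. Teng, Lower-stretch spanning trees, SIAM J. Comput. 38 (2008).
\bibitem{FRT} J. Fakcharoenphol, S. Rao and K. Talwar, A tight bound on approximating arbitrary metrics by tree metrics, J. Comput. System Sci. 69 (2004).
\bibitem{Gil} E. N. Gilbert, Minimum cost communication networks, Bell System Tech. J. 46 (1967).
\bibitem{GP} A. Goel and I. Post, One tree suffices: a simultaneous $O(1)$-approximation for single-sink buy-at-bulk, arXiv:1004.2291.
\bibitem{H} M. Hajiaghayi, Logarithmic embeddings into probabilistic spanning trees for distances and capacities, arXiv:2611.05189.
\bibitem{LN} J. R. Lee and A. Naor, Extending Lipschitz functions via random metric partitions, Invent. Math. 160 (2005).
\bibitem{LR} T. Leighton and S. Rao, Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms, J. ACM 46 (1999).
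\bibitem{MSM} F. Maddalena, S. Solimini and J.-M. Morel, A variational model of irrigation patterns, Interfaces Free Bound. 5 (2003).
\bibitem{R} H. R\"acke, Optimal hierarchical decompositions for congestion minimization in networks, Proc. STOC (2008).
\bibitem{ST} D. D. Sleator and R. E. Tarjan, A data structure for dynamic trees, J. Comput. System Sci. 26 (1983).
\bibitem{W} G. Wolansky, Is the mailing Gilbert-Steiner problem convex?, arXiv preprint (January 2019).
\bibitem{Xia} Q. Xia, Optimal paths related to transport problems, Commun. Contemp. Math. 5 (2003).
\end{thebibliography}
\end{document}
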